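\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\setlist[description]{topsep=6pt,itemsep=6pt,leftmargin=24pt,labelwidth=24pt,labelsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\blam}{\boldsymbol{\lambda}}

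\begin{document}
\title{Algebraic Neural Networks:\\ Stability by Polynomial Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Parada-Mayorga and Ribeiro that algebraic neural networks (AlgNNs) with commutative algebras are stable to deformations of their shift operators. An eigenvector of the shift is an approximate eigenvector of the deformed shift. Dividing the filter by the linear factor that vanishes at the approximate eigenvalue gives an exact two-term formula for the change in the filter's output. The stability bound follows with the original constants. The argument expands no powers of the deformed shift, needs no Fr\'echet derivative of the filter, and leaves no second order remainder. A similar division gives the first order bounds for algebras with several generators.
\end{abstract}

\begin{IEEEkeywords}
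Algebraic neural networks, algebraic signal processing, graph neural networks, stability, von Neumann's inequality.
\end{IEEEkeywords}

\section{Introduction}

A convolutional network is useful only if a small deformation of the signal domain has a small effect on its output. Guarantees of this kind were obtained by Mallat for scattering transforms~\cite{mallat} and by Gama, Bruna and Ribeiro for graph neural networks~\cite{gbr}. Parada-Mayorga and Ribeiro~\cite{pr,prconf} gave a general version in the language of algebraic signal processing~\cite{asp}. Their main result~\cite[Thm.~6]{pr} bounds the change in the output of an algebraic neural network (AlgNN) in terms of the size of the deformation, two Lipschitz constants of the filters, and a commutation factor $\delta$.

The proofs in~\cite{gbr} and~\cite{pr} begin by linearizing. They expand the powers of the deformed shift, keep the first order terms, and sum these back into divided differences. In~\cite{pr} this produces four terms, two of which are estimated by diagonalizing a tensor product representation of the Fr\'echet derivative. The extension to noncommutative algebras~\cite{pbr} also works with Fr\'echet derivatives.

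Bounds that avoid linearization are known, but they have other constants or hypotheses. Telescoping the powers gives a constant that depends on the filter coefficients~\cite{ktd}. The Lipschitz estimate in the Frobenius norm~\cite{kittaneh,wihler}, applied to graph networks by Koke~\cite{koke}, requires the deformed shift to be normal. That estimate has an extension to contractions~\cite{ks,peller}, to which we return in Section~\ref{sec:discussion}.

Here we replace linearization by the division of a polynomial by a linear factor. Our contributions are the following.

\begin{description}
\item[(C1)] A short, self-contained proof of the main theorem of~\cite{pr} with the same constants (Theorems~\ref{thm:filter} and~\ref{thm:network}). It rests on the single identity~\eqref{eq:identity}.

\item[(C2)] The removal of the second order remainder. The main theorem of~\cite{pr} is stated without a remainder, but is derived there from a filter bound that has one.

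\item[(C3)] A proof by the same method of the first order bounds of~\cite{pr} for any number of generators, under a condition that involves only the eigenvalues of the shifts (Theorem~\ref{thm:multi}).
\end{description}

We keep one idea from~\cite{gbr,pr}: the perturbation is split into a part that is diagonal in the eigenbasis of the shift and a part controlled by $\delta$. Testing a filter on one eigenvector at a time also comes from~\cite{gbr}, and is used again in~\cite{gwr}. What shortens the proof is the following observation.

\begin{description}
\item[(I1)] If the filter is divided at the \emph{displaced} eigenvalue, the splitting of the perturbation passes through the filter exactly. Each of the two parts is just multiplied by a value of the quotient.
\end{description}

\section{Algebraic Filters}\label{sec:filters}

A signal model $(\cA,\cM,\rho)$ consists of a commutative unital algebra $\cA$, a space of signals $\cM$, and a homomorphism $\rho$ from $\cA$ to the bounded operators on $\cM$. Here $\cM$ is a complex Hilbert space of finite or countable dimension. The images $\bS_1,\ldots,\bS_m$ of the generators of $\cA$ are the \emph{shift operators}. A filter is a polynomial $p$ in the generators, and it acts on signals as $p(\bS)=p(\bS_1,\ldots,\bS_m)$. When $m=1$ we omit the index of the generator. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm.

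The perturbation model and the proofs of~\cite{pr} use an orthonormal basis $\{\bv_j\}$ of common eigenvectors of the shifts. We fix such a basis; see also Remark~\ref{rmk:continuous}.

\begin{definition}[Filter Class]\label{def:class}
For $R,L_0,L_1>0$, let $\cA_R(L_0,L_1)$ be the set of filters $p$ such that, for every $i$,
\begin{equation}\label{eq:class}
|\partial_i p(\bz)|\le L_0,\qquad |z_i\,\partial_i p(\bz)|\le L_1
\end{equation}
at all $\bz\in\mathbb{C}^m$ with $\max_k|z_k|\le R$.
\end{definition}

The filters of~\cite{pr} are $L_0$-Lipschitz and $L_1$-Lipschitz integral at all complex frequencies, so they lie in $\cA_R(L_0,L_1)$ for every $R$. We use the weaker assumption of one finite $R$ because only constant polynomials satisfy~\eqref{eq:class} everywhere.

\section{Algebraic Neural Networks}

An AlgNN with $L$ layers has a signal model $(\cA_\ell,\cM_\ell,\rho_\ell)$ and a filter $p_\ell$ in each layer. With $\bS_\ell$ denoting the shift of layer $\ell$, it maps $\bx_0=\bx$ to $\Phi(\bx)=\bx_L$ through
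\begin{equation}\label{eq:layer}
\bx_\ell=\sigma_\ell\big(p_\ell(\bS_\ell)\,\bx_{\ell-1}\big).
\end{equation}
The map $\sigma_\ell:\cM_\ell\to\cM_{\ell+1}$ accounts for the nonlinearity and the pooling. It is $C_\ell$-Lipschitz and satisfies $\sigma_\ell(0)=0$.

\section{Perturbations}\label{sec:perturbations}

Following~\cite[Sec.~IV and App.~A]{pr}, a shift $\bS$ with $\bS\bv_j=\lambda_j\bv_j$ is deformed into
\begin{equation}\label{eq:model}
\tS=\bS+\bT(\bS),\qquad \bT(\bS)=\bT_0+\bT_1\bS .
\end{equation}
Each $\bT_r$ is the sum of a diagonal operator, with entries $\mu_{rj}$, and an operator $\bP_r$ measured by the commutation factor $\delta$:
\begin{equation}\label{eq:delta}
\begin{gathered}
\bT_r\bv_j=\mu_{rj}\bv_j+\bP_r\bv_j,\\
|\mu_{rj}|\le\|\bT_r\|,\qquad \|\bP_r\|_F\le\delta\|\bT_r\|.
\end{gathered}
\end{equation}
In~\cite{pr} the $\bT_r$ are compact normal operators of norm less than one, and the $\mu_{rj}$ are their eigenvalues. We need only~\eqref{eq:delta}. It gives
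\begin{equation}\label{eq:split}
\bT(\bS)\bv_j=c_j\bv_j+\bw_j,
\end{equation}
where
\begin{equation}\label{eq:cw}
c_j=\mu_{0j}+\lambda_j\mu_{1j},\qquad
\bw_j=\bP_0\bv_j+\lambda_j\bP_1\bv_j .
\end{equation}
The operator $\tS$ need not be normal.

With several generators, each $\bS_i$ has its own pair $\bT_{0,i},\bT_{1,i}$ satisfying~\eqref{eq:delta}. The deformed shifts need not commute, so monomials are evaluated in the order $\tS_1^{k_1}\cdots\tS_m^{k_m}$. The numbering of the generators is arbitrary.

The bounds of~\cite{pr} are expressed through
\begin{equation}\label{eq:Delta}
\Delta=(1+\delta)\Big(L_0\sup_{\bS\in\cS}\|\bT(\bS)\|
+L_1\sup_{\bS\in\cS}\|D_{\bT}(\bS)\|\Big),
\end{equation}
where $\cS$ is the set of admissible shifts and $D_{\bT}$ is the derivative of the affine map $\bT$. For $m>1$ the suprema also run over the generators. As in~\cite[App.~C]{pr}, we take
\begin{equation}\label{eq:sup}
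\|\bT_0\|\le\sup_{\bS\in\cS}\|\bT(\bS)\|,\qquad
\|\bT_1\|=\|D_{\bT}(\bS)\|.
\end{equation}
The equality holds because $D_{\bT}(\bS)$ is left multiplication by $\bT_1$. The inequality holds whenever the zero shift is admissible, and Remark~\ref{rmk:sup} shows how to do without it.

\section{Stability Theorems}

\subsection{Stability of Algebraic Filters}

The first result concerns one generator and has no remainder term.

\begin{theorem}\label{thm:filter}
Let $\cA$ have one generator, and let $\bS$ be deformed according to~\eqref{eq:model} and~\eqref{eq:delta}. Let $p\in\cA_R(L_0,L_1)$ with $R\ge\|\bS\|+\|\bT_0\|+\|\bT_1\|\|\bS\|$. Then
\begin{equation}\label{eq:filter}
\|p(\tS)-p(\bS)\|\le(1+\delta)\big(L_0\|\bT_0\|+L_1\|\bT_1\|\big).
\end{equation}
By~\eqref{eq:sup}, the right hand side is at most $\Delta$.
\end{theorem}
\begin{proof} See Section~\ref{sec:prooffilter}. \end{proof}

\subsection{Algebras with Multiple Generators}

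For $\blam\in\mathbb{C}^m$ let $q_{i,\blam}$ be the polynomial in $z_1,\ldots,z_i$ defined by the division
\begin{multline}\label{eq:quotient}
q_{i,\blam}(\bz)\,(z_i-\lambda_i)
=p(z_1,\ldots,z_i,\lambda_{i+1},\ldots,\lambda_m)\\
-p(z_1,\ldots,z_{i-1},\lambda_i,\ldots,\lambda_m).
\end{multline}
A \emph{joint eigenvalue} is the tuple of eigenvalues of $\bS_1,\ldots,\bS_m$ at one $\bv_j$. We read $L_1/0$ as $+\infty$.

\begin{theorem}\label{thm:multi}
Let $\cA$ have $m\ge1$ generators, with shifts deformed according to~\eqref{eq:model} and~\eqref{eq:delta}. Suppose that
\begin{equation}\label{eq:twopoint}
|q_{i,\blam}(\bz)|\le\min\{L_0,\,L_1/|\lambda_i|\}
\end{equation}
for all $i$ and all joint eigenvalues $\blam,\bz$. This holds in particular if $p\in\cA_R(L_0,L_1)$ with $R\ge\max_i\|\bS_i\|$. Let $\bX_i$ be the partial derivative of $p(\bS)$ with respect to $\bS_i$ in the direction $\bT(\bS_i)$. Then
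\begin{equation}\label{eq:partial}
\|\bX_i\|\le(1+\delta)\big(L_0\|\bT_{0,i}\|+L_1\|\bT_{1,i}\|\big)
\end{equation}
and
\begin{equation}\label{eq:multi}
\|p(\tS)-p(\bS)\|\le\sum_{i=1}^m\|\bX_i\|
+\mathcal{O}\big(\max_i\|\bT(\bS_i)\|^2\big).
\end{equation}
By~\eqref{eq:sup}, $\|\bX_i\|\le\Delta$ and the sum is at most $m\Delta$.
\end{theorem}
\begin{proof} See Section~\ref{sec:proofmulti}. \end{proof}

Inequality~\eqref{eq:multi}, whose proof uses no assumption on $p$, is Theorems~1 and~3 of~\cite{pr}. The bound $\|\bX_i\|\le\Delta$ is Theorems~2 and~4 there, and the two together give the stability constants $m(1+\delta)L_0$ and $m(1+\delta)L_1$.

\subsection{Stability of Algebraic Neural Networks}

We now state the main theorem of~\cite{pr}. The case $L=1$ is the bound for one layer~\cite[Thm.~5]{pr}.

\begin{theorem}\label{thm:network}
Let $\Phi$ be an AlgNN in which every layer satisfies the hypotheses of Theorem~\ref{thm:filter}, and let $\tilde\Phi$ be the same network with the deformed shifts. Let $\Delta_\ell$ be the quantity~\eqref{eq:Delta} of layer $\ell$, and let $B_\ell$ bound the norms of $p_\ell(\bS_\ell)$ and $p_\ell(\tS_\ell)$. Then, with empty products equal to one,
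\begin{multline}\label{eq:network}
\|\Phi(\bx)-\tilde\Phi(\bx)\|\le\\
\sum_{\ell=1}^L\Delta_\ell
\Bigg(\prod_{r=\ell}^LC_r\Bigg)
\Bigg(\prod_{r=\ell+1}^LB_r\Bigg)
\Bigg(\prod_{r=1}^{\ell-1}C_rB_r\Bigg)\|\bx\|.
\end{multline}
\end{theorem}
\begin{proof} See Section~\ref{sec:proofnetwork}. \end{proof}

The proof in~\cite{pr} also applies $B_\ell$ to both the original and the deformed filter. If a bound $B$ is known only for the former, one can take $B_\ell=B+\Delta_\ell$.

\section{Proof of Theorems}\label{sec:proofs}

We use von Neumann's inequality~\cite{vn}: for a polynomial $q$ and an operator $\bA$ with $\|\bA\|\le R$,
\begin{equation}\label{eq:vn}
\|q(\bA)\|\le\max_{|z|\le R}|q(z)|.
\end{equation}
The Appendix derives it from Parseval's identity. The commutation factor enters only through the next lemma.

\begin{lemma}\label{lem:columns}
Let $c_j,\bw_j$ be as in~\eqref{eq:cw}, and let $\bX$ be a bounded operator with
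\[
\bX\bv_j=a_jc_j\bv_j+\bQ_j\bw_j ,
\]
where the scalars $a_j$ and operators $\bQ_j$ satisfy $|a_j|,\|\bQ_j\|\le\min\{L_0,L_1/|\lambda_j|\}$. Then $\|\bX\|\le(1+\delta)\varepsilon$, where $\varepsilon=L_0\|\bT_0\|+L_1\|\bT_1\|$.
\end{lemma}
\begin{proof}
Let $\bx=\sum_jx_j\bv_j$ be a finite sum of norm one. Since $|a_jc_j|\le\varepsilon$ and the $\bv_j$ are orthonormal,
\begin{align*}
\|\bX\bx\|&\le\varepsilon+\sum_j|x_j|\big(L_0\|\bP_0\bv_j\|+L_1\|\bP_1\bv_j\|\big)\\
&\le\varepsilon+L_0\|\bP_0\|_F+L_1\|\bP_1\|_F\le(1+\delta)\varepsilon .
\end{align*}
The second line uses Cauchy--Schwarz and~\eqref{eq:delta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}\label{sec:prooffilter}

\begin{proof}
Put $\nu_j=\lambda_j+c_j$, so that~\eqref{eq:split} reads $(\tS-\nu_j)\bv_j=\bw_j$. Divide $p$ by $z-\nu_j$:
\[
p(z)=p(\nu_j)+q_j(z)(z-\nu_j).
\]
Evaluate this at $\tS$ and at $\bS$, apply both operators to $\bv_j$, and subtract:
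\begin{equation}\label{eq:identity}
\big(p(\tS)-p(\bS)\big)\bv_j=q_j(\lambda_j)\,c_j\bv_j+q_j(\tS)\,\bw_j .
\end{equation}
Let $K=\min\{L_0,L_1/R\}$. By~\eqref{eq:class}, $|p'|\le K$ on the circle $|z|=R$, and hence on the disc $|z|\le R$ by the maximum modulus principle. The numbers $|\lambda_j|$, $|\nu_j|$ and $\|\tS\|$ are at most $R$. Since $q_j(z)$ is the mean of $p'$ on the segment from $\nu_j$ to $z$, we have $|q_j|\le K$ on the disc. With~\eqref{eq:vn} this gives
\[
|q_j(\lambda_j)|,\ \|q_j(\tS)\|\le K\le\min\{L_0,L_1/|\lambda_j|\}.
\]
Lemma~\ref{lem:columns} applied to~\eqref{eq:identity} yields~\eqref{eq:filter}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}\label{sec:proofmulti}

This subsection is not needed for the main theorem.

\begin{proof}
Fix $i$ and $j$. Let $\blam$ be the joint eigenvalue at $\bv_j$, let $q=q_{i,\blam}$, and let $\bA$ be the tuple $\bS$ with $\bS_i$ replaced by $\bS_i+t\bT(\bS_i)$. Because $q$ involves only $z_1,\ldots,z_i$, multiplying it on the right by $z_i-\lambda_i$ keeps its monomials in order. Hence~\eqref{eq:quotient} can be evaluated at $\bA$. In an ordered monomial the last shifts act first, and those that are not deformed act on $\bv_j$ as scalars. The two terms on the right of~\eqref{eq:quotient} therefore send $\bv_j$ to $p(\bA)\bv_j$ and $p(\bS)\bv_j$, so
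\[
\big(p(\bA)-p(\bS)\big)\bv_j=t\,q(\bA)\,\bT(\bS_i)\bv_j .
\]
Divide by $t$, let $t\to0$, and use~\eqref{eq:split} for $\bS_i$:
\[
\bX_i\bv_j=q(\blam)\,c_j\bv_j+q(\bS)\,\bw_j .
\]
The operator $q(\bS)$ is diagonal, and its entries are the values of $q$ at the joint eigenvalues. Thus~\eqref{eq:twopoint} and Lemma~\ref{lem:columns} give~\eqref{eq:partial}.

The difference $p(\tS)-p(\bS)-\sum_i\bX_i$ is a finite sum of products, each with at least two factors of the form $\bT(\bS_i)$. This gives~\eqref{eq:multi}.

Finally, let $p\in\cA_R(L_0,L_1)$ with $R\ge\max_i\|\bS_i\|$. The maximum modulus principle in $z_i$ gives $|\partial_ip|\le\min\{L_0,L_1/R\}$ on the polydisc of radius $R$. Since $q_{i,\blam}(\bz)$ is the mean of $\partial_ip$ on a segment in this polydisc, \eqref{eq:twopoint} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}\label{sec:proofnetwork}

\begin{proof}
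Let $\tx_\ell$ be the signals of the deformed network and put $e_\ell=\|\tx_\ell-\bx_\ell\|$, so that $e_0=0$. The two inputs of $\sigma_\ell$ differ by
\[
p_\ell(\tS_\ell)(\tx_{\ell-1}-\bx_{\ell-1})
+\big(p_\ell(\tS_\ell)-p_\ell(\bS_\ell)\big)\bx_{\ell-1}.
\]
Since $\sigma_r(0)=0$, we have $\|\bx_r\|\le C_rB_r\|\bx_{r-1}\|$. Theorem~\ref{thm:filter} then gives
\[
e_\ell\le C_\ell B_\ell\,e_{\ell-1}
+C_\ell\Delta_\ell\Bigg(\prod_{r=1}^{\ell-1}C_rB_r\Bigg)\|\bx\|.
\]
Iterating from $\ell=1$ to $\ell=L$ yields~\eqref{eq:network}.
\end{proof}

\section{Discussion}\label{sec:discussion}

Identity~\eqref{eq:identity} takes the place of four steps in~\cite{pr}: the passage to the Fr\'echet derivative, the computation of that derivative as a double series, its decomposition into four terms, and the spectral analysis of operators acting on the space of endomorphisms. Our proof uses only operators on $\cM$, and it treats the absolute and the relative perturbation together.

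A reader who knows operator perturbation theory can reach Theorem~\ref{thm:filter} by another route. One compares both $\bS$ and $\tS$ with the diagonal operator whose entries are $\nu_j$, and quotes the Frobenius norm Lipschitz estimate for contractions~\cite{ks,peller}. That estimate then carries the difficulty. In~\cite{peller} it comes from unitary dilations and double operator integrals, which extend the divided difference formulas of Daletskii--Krein and Birman--Solomyak. The division in Section~\ref{sec:prooffilter} is an elementary substitute, available because one of the two operators has an orthonormal eigenbasis.

The two hypotheses on the filter deserve comparison. For $m=1$, the best constants on a disc satisfy $L_1=RL_0$. Under~\eqref{eq:twopoint} they can be very different. For example, if the spectrum lies in $[0,1]$, then $p(z)=(1-z)^n$ has $|q_\lambda(z)|\le\sum_{k<n}(1-\lambda)^k$, so~\eqref{eq:twopoint} holds with $L_0=n$ and $L_1=1$.

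Condition~\eqref{eq:twopoint} is the one that the proof in~\cite{pr} actually uses. It is inferred there from the bound on $\lambda p'(\lambda)$ without further argument. The maximum modulus principle justifies that step, and a bound on a real interval would not. To see this, let $p'(z)=\sum_{k<n}(1-z)^k$. Then $|zp'(z)|\le1$ on $[0,1]$, while $p(1)-p(0)$ is the harmonic number $H_n$. Take $\bT_0=0$ and
\[
\bS=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\bT_1=\begin{pmatrix}0&t\\t&0\end{pmatrix},\qquad 0<t<1,
\]
so that $\delta=2$. Both $\bS$ and $\tS$ are idempotent, and hence $p(\tS)-p(\bS)=H_n(\tS-\bS)$. Its norm $H_nt$ exceeds $(1+\delta)\|\bT_1\|=3t$ for $n\ge11$. On the real line, the integral Lipschitz condition is in fact defined through pairs of frequencies in~\cite{gbr,sm}.

For bounded filters a real interval does suffice, at the price of a larger constant. Suppose that~\eqref{eq:class} and $|p|\le B$ hold on an interval containing the spectrum. In
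\[
\lambda q_\lambda(z)=\frac{zp(z)-\lambda p(\lambda)}{z-\lambda}-p(z)
\]
the fraction is a mean of $p+zp'$. So Theorem~\ref{thm:multi} applies with $L_1+2B$ in place of $L_1$.

We end with three remarks on the scope of the theorems.

\begin{remark}[Several Generators or Features]
Section~\ref{sec:proofnetwork} uses $\Delta_\ell$ only as a bound on the change of the filter. It can be replaced by the right hand side of~\eqref{eq:filter}, or by that of~\eqref{eq:multi} for layers covered by Theorem~\ref{thm:multi}. If layer $\ell$ outputs $F_\ell$ features, its filters form an $F_\ell\times F_{\ell-1}$ block operator, and $B_\ell$ and $\Delta_\ell$ are multiplied by $\sqrt{F_{\ell-1}F_\ell}$. With $F_0=1$ this multiplies~\eqref{eq:network} by $\sqrt{F_L}\,F_1\cdots F_{L-1}$, which is the factor found in~\cite[Sec.~VII-C]{pr}.
\end{remark}

\begin{remark}[Arbitrary Admissible Sets]\label{rmk:sup}
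The inequality in~\eqref{eq:sup} can be dropped if $p\in\cA_{2R}(L_0,L_1)$, as is true of the filters in~\cite{pr}. The maximum modulus principle then gives $p\in\cA_R(K,KR)$ with $K=\min\{L_0,L_1/(2R)\}$. Since $\|\bT_0\|\le\|\bT(\bS)\|+R\|\bT_1\|$,
\[
K\|\bT_0\|+KR\|\bT_1\|\le L_0\|\bT(\bS)\|+L_1\|\bT_1\|.
\]
Hence the left hand sides of~\eqref{eq:filter} and~\eqref{eq:partial} are at most $\Delta$ for any set $\cS$ that contains the given shifts.
\end{remark}

\begin{remark}[Continuous Spectrum]\label{rmk:continuous}
Let $\bS$ be normal with eigenvectors that do not span $\cM$, as for the time shift. The diagonal part of $\bT_r$ defined in~\cite{pr} then vanishes on the orthogonal complement of the eigenvectors. On that complement, the spectral theorem approximates $\bS$ in norm by normal operators with finite spectrum and norm at most $\|\bS\|$. The approximating shifts satisfy~\eqref{eq:delta} with the same $\bP_r$ and with $\mu_{rj}=0$ at the new basis vectors. Inequality~\eqref{eq:filter} passes to the limit, so Theorems~\ref{thm:filter} and~\ref{thm:network} remain valid.
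\end{remark}

\section{Conclusions}

We proved the stability theorem for AlgNNs from one polynomial division together with the Cauchy--Schwarz inequality, the maximum modulus principle and von Neumann's inequality. The constants are those of~\cite{pr}, the filters are restricted only on a bounded set of frequencies, and for one generator there is no remainder. For several generators our bound is of first order, as in~\cite{pr}. We have not determined whether the remainder can be removed in that case.

\appendix[Proof of von Neumann's Inequality]

We recall the standard proof of~\eqref{eq:vn}, which embeds $\bA$ in a backward shift~\cite{snf}. By scaling and continuity assume $R=1$ and $\|\bA\|<1$. Let $\bG=(\mathbf{I}-\bA^*\bA)^{1/2}$. For every $\by$,
\[
\sum_{k\ge0}\|\bG\bA^k\by\|^2
=\sum_{k\ge0}\big(\|\bA^k\by\|^2-\|\bA^{k+1}\by\|^2\big)=\|\by\|^2 .
\]
Write $q(z)=\sum_nh_nz^n$. Put $\bu_k=\bG\bA^k\bx$ for $k\ge0$ and $\bu_k=0$ for $k<0$, so that $\sum_k\|\bu_k\|^2=\|\bx\|^2$. Taking $\by=q(\bA)\bx$ gives
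\[
\|q(\bA)\bx\|^2=\sum_{k\ge0}\Big\|\sum_nh_n\bu_{k+n}\Big\|^2
\le\max_{|z|=1}|q(z)|^2\,\|\bx\|^2 .
\]
The last step extends the sum to all $k\in\mathbb{Z}$ and applies Parseval's identity to the discrete time filter with taps $h_n$.

\begin{thebibliography}{99}

\bibitem{mallat} S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol.~65, 2012.

\bibitem{gbr} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1905.04497.

\bibitem{pr} A.~Parada-Mayorga and A.~Ribeiro, ``Algebraic neural networks: Stability to deformations,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021. Numbering follows arXiv:2009.01433.

\bibitem{prconf} A.~Parada-Mayorga and A.~Ribeiro, ``Stability of algebraic neural networks to small perturbations,'' arXiv:2010.11544, 2020.

\bibitem{asp} M.~P\"uschel and J.~M.~F. Moura, ``Algebraic signal processing theory: Foundation and 1-D time,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.

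\bibitem{pbr} A.~Parada-Mayorga, L.~Butler, and A.~Ribeiro, ``Convolutional filters and neural networks with non commutative algebras,'' arXiv:2108.09923, 2021.

\bibitem{ktd} H.~Kenlay, D.~Thanou, and X.~Dong, ``Interpretable stability bounds for spectral graph filters,'' arXiv:2102.09587, 2021.

\bibitem{kittaneh} F.~Kittaneh, ``On Lipschitz functions of normal operators,'' \emph{Proc. Amer. Math. Soc.}, vol.~94, 1985.

\bibitem{wihler} T.~P. Wihler, ``On the H\"older continuity of matrix functions for normal matrices,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~10, no.~4, Art.~91, 2009.

\bibitem{koke} C.~Koke, ``Limitless stability for graph convolutional networks,'' arXiv:2301.11443, 2023.

\bibitem{ks} E.~Kissin and V.~S. Shulman, ``Classes of operator-smooth functions. I. Operator-Lipschitz functions,'' \emph{Proc. Edinb. Math. Soc.}, vol.~48, 2005.

\bibitem{peller} V.~V. Peller, ``Differentiability of functions of contractions,'' arXiv:0805.4370, 2008.

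\bibitem{gwr} R.~Garcia Camargo, Z.~Wang, and A.~Ribeiro, ``Limit analysis of graph neural networks with wireless conflict graphs,'' arXiv:2606.03794, 2026.

\bibitem{vn} J.~von Neumann, ``Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes,'' \emph{Math. Nachr.}, vol.~4, 1951.

\bibitem{sm} M.~Schmidt and G.~Mateos, ``Stabilizing filters for graph signal generation,'' arXiv:2610.28318, 2026.

\bibitem{snf} B.~Sz.-Nagy and C.~Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\end{thebibliography}
\end{document}
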